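# A SHORT PROOF OF THE MEAN-FIELD TWO-SIDED EXTREMISM PRINCIPLE VIA ONE FINITE-DIMENSIONAL MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mean-field two-sided extremism principle (TSEP) is a necessary condition for saddle points of the differential game that models adversarial reinforcement learning. Its existing derivation quotes a mean-field Pontryagin maximum principle (PMP) and removes the terminal constraints by an invalid Lagrange step. The printed statement is in fact false, because it lacks a multiplier on the cost. This paper restores that multiplier and proves the principle from scratch, using one integration by parts and one minimization over a cube. The proof uses no fixed point theorem, implicit function theorem, multiplier rule, variational principle or Lebesgue points. It treats piecewise continuous and measurable controls together. It also determines exactly when the Hamiltonian saddle inequality holds with cost multiplier one. Constraints may be imposed in expectation, or sample by sample on a finite data set. For samplewise constraints on a general distribution, we show that even the corrected statement fails.

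## 1 INTRODUCTION

Training an agent against an opponent is a standard way to obtain robust policies (Pinto et al., 2017). Anonymous (n.d.), called *the source paper* below, models this as a zero-sum differential game with random initial data and terminal constraints. Its main result, Theorem 4.1, is the TSEP: a saddle point of the game is, at almost every time, a saddle point of the expected Hamiltonian. Its Theorem 3.1 is the one-player case.

Neither theorem can be proved as printed, since both have counterexamples. We prove the corrected theorems and show that the corrections are forced. The results are as follows.

(i) The constrained mean-field PMP, with a cost multiplier $\lambda_0\ge0$, follows from two elementary lemmas (Theorem 3.1). Appendix A contains the whole proof.

(ii) The TSEP follows, with one costate for both players (Theorem 4.1). The printed form, $\lambda_0=1$, holds whenever neither player is abnormal. This includes every game without terminal constraints.

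(iii) The same two lemmas give a necessary and sufficient condition for the saddle inequality with $\lambda_0=1$ (Theorem 4.2).

(iv) Two examples show that $\lambda_0$ cannot be dropped and that general samplewise constraints cannot be allowed (Proposition 5.1).

The unconstrained mean-field PMP is due to E et al. (2019), and Bettiol and Khalil (2019) treat nonsmooth average-cost problems. The hard part of the PMP has always been the terminal constraint, which Pontryagin et al. (1962) handle by packets of needle variations and a topological argument. Later proofs use a variational principle (Ekeland, 1974), finite approximations (Arutyunov and Vinter, 2004), the implicit function theorem with a solvability theorem (Magaril-Il'yaev, 2015), or a reduction to unconstrained Bolza problems (Ioffe, 2020). The simplest proofs we know, and the closest to ours, optimize over the widths of finitely many needles (Michel, 1977; Korytowski, 2014; Dmitruk and Osmolovskii, 2014).

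Our ingredients have classical origins. The increment formula goes back to Rozonoer (1959), and its auxiliary functions are those of Krotov (1996). Obtaining multipliers from a penalty on a compact set is the idea of McShane (1973). Our penalty, a distance plus a linear term, is a finite-dimensional form of Ekeland's argument. What this paper adds is an arrangement in which a single estimate and a single packet of needles suffice, so that the remaining machinery can be removed.

## 2 PRELIMINARIES

Let $\omega=(x_0,y_0)\sim\mu$ be the sample and $T>0$ the terminal time. Let $\Theta=\Theta_z\times\Theta_d\subset\mathbb R^r$, where the action sets $\Theta_z$ of the learner and $\Theta_d$ of the adversary are arbitrary.

A *control* is a bounded map $u=(u_z,u_d):[0,T]\to\Theta$. We fix one of two classes, piecewise continuous controls or Borel controls. An *allowed set* is a finite union of intervals in the first case and a Borel set in the second. Replacing a component of a control by a constant on an allowed set gives a control of the same class.

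The state $x^u$ solves $\dot x=f(x,u)$, $x(0)=x_0\in\mathbb R^n$. Define
$$J(u)=\mathbb E\Big[\Phi(x^u(T),\omega)+\int_0^TL(x^u,u)\,dt\Big],\qquad G(u)=\mathbb E\,g(x^u(T),\omega)\in\mathbb R^p,\qquad F=(J,G).$$
We work under the hypotheses of the source paper:

- **(A1)** $f$ is bounded, and $f,L$ are continuous in the control variable;
- **(A2)** $f,L,\Phi,g$ are $C^1$ in $x$, and the support of $\mu$ is bounded.

The source paper leaves the smoothness of $g$ implicit. We understand (A2) to include that the four functions are Borel and that they and their $x$-gradients are bounded on bounded sets. This is automatic when these functions and gradients are jointly continuous. All trajectories then exist, are unique, and stay in one ball.

**Constraints.** The source paper writes $g(x(T))=0$ and forms the Lagrangian $J+\xi\cdot G$ with $\xi\in\mathbb R^p$. This is the Lagrangian of the constraint $G=0$, which we adopt. The *samplewise* reading, $g(x(T))=0$ almost surely, is a special case when $\mu$ has finitely many atoms $\omega_j$ carrying all its mass. Indeed, replace $g$ by $(\mathbf 1_{\{\omega=\omega_j\}}g)_j$, which gives one multiplier per sample. Section 5 treats this reading for general $\mu$.

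**The game.** Split $g=(g_z,g_d)$ and $G=(G_z,G_d)$. The strategy sets $\mathcal U_z$ and $\mathcal U_d$ consist of the $u_z$ with $G_z=0$ and the $u_d$ with $G_d=0$. As in the source paper, this definition presupposes that a player's feasibility does not depend on the opponent. That holds, for example, when each player has its own state, or when $p=0$. Hence every $\theta^*\in\mathcal U_z\times\mathcal U_d$ satisfies
$$G_d(u_z,\theta_d^*)=0,\qquad G_z(\theta_z^*,u_d)=0\qquad\text{for all controls }(u_z,u_d).\tag{1}$$
Such a $\theta^*$ is a *saddle point* if $J(\theta_z^*,u_d)\le J(\theta^*)\le J(u_z,\theta_d^*)$ for all $u_z\in\mathcal U_z$ and $u_d\in\mathcal U_d$.

**The Hamiltonian.** Fix a control $\theta^*$ with trajectory $x^*$. For $\lambda=(\lambda_0,\xi)\in\mathbb R^{1+p}$, put $H(x,\theta,\psi)=\psi\cdot f(x,\theta)-\lambda_0L(x,\theta)$. Let $\psi_\lambda$ solve
$$\dot\psi=-\nabla_xH(x^*,\theta^*,\psi),\qquad\psi(T)=-\nabla_x(\lambda_0\Phi+\xi\cdot g)(x^*(T),\omega).\tag{2}$$
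This equation is linear with bounded coefficients. So $\psi_\lambda$ is bounded, Lipschitz in $t$, measurable in $\omega$ and linear in $\lambda$. We may therefore define $h:[0,T]\times\Theta\to\mathbb R^{1+p}$ by
$$\lambda\cdot h(t,\theta)=\mathbb E\,H(x^*(t),\theta,\psi_\lambda(t)).\tag{3}$$
On bounded sets, $f$ and $L$ are uniformly Lipschitz in $x$ and continuous in $\theta$, hence jointly continuous. By dominated convergence $h$ is continuous. It is also bounded on bounded sets.

The state and costate equations now hold by construction, and only the choice of $\lambda$ remains.

## 3 MEAN-FIELD MAXIMUM PRINCIPLE WITH TERMINAL CONSTRAINTS

This section treats the learner against a frozen adversary. Ordinary optimal control is the case where $\Theta_d$ is a single point.

**Theorem 3.1** *Assume that*

- *(A1) and (A2) hold;*
- *$G(\theta^*)=0$, and $J(\theta^*)\le J(u)$ for every control $u=(u_z,\theta_d^*)$ with $G(u)=0$.*

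*Then there is $\lambda=(\lambda_0,\xi)\ne0$ with $\lambda_0\ge0$ such that*
$$\lambda\cdot h(t,\theta^*(t))=\max_{v\in\Theta_z}\lambda\cdot h(t,v,\theta_d^*(t))\qquad\text{for a.e. }t.\tag{4}$$

When $p=0$ we have $\lambda_0>0$. Thus the mean-field PMP of E et al. (2019), which the source paper quotes, is proved here as a special case.

**Comparison with existing works.** The proof of Dmitruk and Osmolovskii (2014) has four stages:

1. Show that the endpoint is a $C^1$ function of the needle widths.
2. Extend this function to negative widths.
3. Quote the Lagrange multiplier rule for each packet of needles.
4. Intersect the multiplier sets of all packets.

Korytowski (2014) also combines needle packets, an extension and the multiplier rule. In our proof, one estimate along the reference costate replaces stage 1, and no variational equation is needed. Stage 2 disappears because needles are only lengthened. Stages 3 and 4 become a finite subcover and one minimization, with no optimality theorem quoted.

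The proof of Dmitruk and Osmolovskii is given for piecewise continuous controls. Their Remark 4 explains that stage 1 fails for measurable ones. It suggests placing needles on sets of approximate continuity, but sets this aside because of the constructions and measure theory involved. Our needles are of a similar kind, and we locate them using only the fact that a countable union of null sets is null.

**Proof sketch.** (1) Integration by parts shows that $-h$ gives the first-order change of $F$ between any two controls near $\theta^*$. (2) If no multiplier works, finitely many needles refute all multipliers. We choose their widths to come closest to a feasible target of lower cost, with a small charge for width. A nonzero residual would itself be a multiplier, and the needle refuting it would reduce the residual. So the target is reached, contradicting optimality. Appendix A gives the full proof.

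## 4 MEAN-FIELD DIFFERENTIAL GAME WITH TERMINAL CONSTRAINTS

### 4.1 TWO-SIDED EXTREMISM PRINCIPLE

Call the learner *abnormal* if (4) holds for some $\lambda=(0,\xi_z,0)\ne0$. Call the adversary abnormal if the corresponding minimum condition over $\Theta_d$ holds for some $\lambda=(0,0,\xi_d)\neq0$.

**Theorem 4.1** *Assume that*

- *(A1) and (A2) hold;*
- *$\theta^*\in\mathcal U_z\times\mathcal U_d$ is a saddle point.*

*Then there is $\lambda=(\lambda_0,\xi)\ne0$ with $\lambda_0\in\{0,1\}$ such that, for a.e. $t$ and all $v\in\Theta_z$, $v'\in\Theta_d$,*
$$\lambda\cdot h(t,v,\theta_d^*(t))\le\lambda\cdot h(t,\theta^*(t))\le\lambda\cdot h(t,\theta_z^*(t),v').\tag{5}$$
*In particular, the solution $\psi^*=\psi_\lambda$ of (2) satisfies, for a.e. $t$,*
$$\begin{aligned}\mathbb EH(x^*(t),\theta^*(t),\psi^*(t))&=\sup_{v\in\Theta_z}\inf_{v'\in\Theta_d}\mathbb EH(x^*(t),v,v',\psi^*(t))\\&=\inf_{v'\in\Theta_d}\sup_{v\in\Theta_z}\mathbb EH(x^*(t),v,v',\psi^*(t)).\end{aligned}\tag{6}$$
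*If neither player is abnormal, one can take $\lambda_0=1$.*

With $\lambda_0=1$, equations (2) and (6) are the conclusion printed in the source paper.

**Comparison with existing works.** Freezing each player in turn is the approach of the source paper. That paper then asserts that the constraint determines the two multipliers, so that they coincide. It does not determine them, since the $g_d$-part of the learner's multiplier is arbitrary. We use this freedom to build a common multiplier.

**Proof sketch.** (1) Theorem 3.1 shows that a player's constraint does not affect the opponent's Hamiltonian condition. (2) It also gives each player a multiplier, and we rescale and concatenate the two. See Appendix B.

### 4.2 UNIT COST MULTIPLIER

We next decide exactly when $\lambda_0=1$ is possible in (5). Let $m(u,w)$ be the Lebesgue measure of $\{t:u(t)\ne w(t)\}$. Below, $o(m)$ refers to $m=m(u,\theta^*)\to0$, uniformly over controls with values in any fixed bounded set.

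**Theorem 4.2** *Assume (A1), (A2) and (1). Then (5) holds for some $\lambda=(1,\xi)$ if and only if there is $K>0$ such that*

- *$J(u)\ge J(\theta^*)-K|G(u)|-o(m)$ for controls $u=(u_z,\theta_d^*)$;*
- *$J(u)\le J(\theta^*)+K|G(u)|+o(m)$ for controls $u=(\theta_z^*,u_d)$.*

Samplewise constraints also give (1), so this criterion applies to both readings and to every $\mu$ of bounded support.

**Comparison with existing works.** The criterion is a first-order form of calmness, a classical sufficient condition for normality (Clarke, 1983). See Tits et al. (2026) for other sufficient conditions. The Lagrange step of the source paper tacitly assumes that each player remains optimal for an unconstrained functional $J+\xi\cdot G$. That assumption implies both inequalities. So we recover the printed conclusion in every case where that step is valid.

**Proof sketch.** Necessity is the increment estimate. Sufficiency is the minimization of Section 3 with a larger target cone. See Appendix C.

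## 5 COUNTEREXAMPLES TO THE ORIGINAL STATEMENT

Both examples have one player. They become games on adding an adversary with one action and no constraint, and then (6) reduces to (4).

**Proposition 5.1** *There are smooth problems satisfying (A1) and (A2), each with an optimal control, such that:*

- *in the first, $\mu$ is a point mass, $\nabla g\neq0$, and (4) fails for every $\lambda=(1,\xi)$;*
- *in the second, the constraint is samplewise, and the maximum condition fails for every nonzero $(\lambda_0,\xi)$, even if $\xi$ in (2) may be any integrable function of the sample.*

The two readings of the constraint agree for a point mass. So the first example refutes Theorems 3.1 and 4.1 of the source paper under either reading. It is an instance of the classical phenomenon of abnormal minimizers.

The second example shows that restoring $\lambda_0$ cannot rescue the samplewise reading for general $\mu$. Bettiol and Khalil (2019) discuss a related degeneracy for nonatomic measures. Both examples are verified in Appendix D.

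## 6 CONCLUSION

The mean-field TSEP needs a cost multiplier. Once this is restored, the principle follows from an increment estimate and one minimization over a cube, for piecewise continuous and measurable controls alike. The same two steps decide when the saddle inequality holds with cost multiplier one. The uniqueness, Hamilton–Jacobi–Isaacs and generalization results of the source paper are not addressed here.

## REFERENCES

Anonymous. Theoretical understanding of adversarial reinforcement learning via mean-field optimal control. Manuscript under double-blind review, n.d.

A. V. Arutyunov and R. B. Vinter. A simple 'finite approximations' proof of the Pontryagin maximum principle under reduced differentiability hypotheses. *Set-Valued Analysis*, 12, 2004.

P. Bettiol and N. Khalil. Necessary optimality conditions for average cost minimization problems. arXiv:1901.04213, 2019.

F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

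A. V. Dmitruk and N. P. Osmolovskii. On the proof of Pontryagin's maximum principle by means of needle variations. arXiv:1412.2363, 2014.

W. E, J. Han, and Q. Li. A mean-field optimal control formulation of deep learning. *Research in the Mathematical Sciences*, 6, 2019.

I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47, 1974.

A. D. Ioffe. An elementary proof of the Pontryagin maximum principle. *Vietnam Journal of Mathematics*, 48, 2020.

A. Korytowski. A simple proof of the maximum principle with endpoint constraints. *Control and Cybernetics*, 43(1), 2014.

V. F. Krotov. *Global Methods in Optimal Control Theory*. Marcel Dekker, 1996.

G. G. Magaril-Il'yaev. The Pontryagin maximum principle. Ab ovo usque ad mala. *Trudy Matematicheskogo Instituta imeni V. A. Steklova*, 291:215–230, 2015.

E. J. McShane. The Lagrange multiplier rule. *American Mathematical Monthly*, 80, 1973.

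P. Michel. Une démonstration élémentaire du principe du maximum de Pontriaguine. *Bulletin de Mathématiques Économiques*, 14, 1977.

L. Pinto, J. Davidson, R. Sukthankar, and A. Gupta. Robust adversarial reinforcement learning. In *International Conference on Machine Learning*, 2017.

L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, and E. F. Mishchenko. *The Mathematical Theory of Optimal Processes*. Interscience, 1962.

L. I. Rozonoer. L. S. Pontryagin's maximum principle in the theory of optimal systems, I. *Automation and Remote Control*, 20, 1959.

A. L. Tits, P.-A. Absil, and N. Tits. Conditions for normality of Pontryagin's maximum principle in the absence of state constraints. arXiv:2611.05743, 2026.

## A APPENDIX

The two lemmas assume only (A1) and (A2). Recall that $m(u,w)$ is the measure of $\{u\ne w\}$.

**Lemma A.1** *Let $Q\subset\Theta$ be a bounded set containing the range of $\theta^*$, and let $\eta>0$. There is $\delta>0$ such that all $Q$-valued controls $u,w$ with $m(u,\theta^*),\,m(w,\theta^*)\le\delta$ satisfy*
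$$\Big|F(w)-F(u)-\int_0^T\big[h(t,u(t))-h(t,w(t))\big]dt\Big|\le\eta\,m(u,w).$$

**Proof A.1 (Proof of Lemma A.1)** It suffices to treat one coordinate. So fix a basis vector $\lambda$, write $\psi=\psi_\lambda$, and suppress $\omega$. Put
$$A(x)=\lambda_0\Phi(x)+\xi\cdot g(x)+\psi(T)\cdot x,\qquad B_t(x,\theta)=-H(x,\theta,\psi(t))-\dot\psi(t)\cdot x,$$
where $\dot\psi(t)$ denotes the right side of the differential equation in (2). Then (2) says exactly that
$$\nabla A(x^*(T))=0,\qquad\nabla_xB_t(x^*(t),\theta^*(t))=0.\tag{7}$$
Since $\lambda_0L(x^u,u)=B_t(x^u,u)+\frac d{dt}(\psi\cdot x^u)$, we have
$$\lambda\cdot F(u)=\mathbb E\Big[A(x^u(T))-\psi(0)\cdot x_0+\int_0^TB_t(x^u,u)\,dt\Big].$$
The quantity to be bounded is therefore $\mathbb E\big[A(x^w(T))-A(x^u(T))+\int_0^TR_t\,dt\big]$, where
$$R_t=\big[B_t(x^w,w)-B_t(x^*,w)\big]-\big[B_t(x^u,u)-B_t(x^*,u)\big].$$

Write $m=m(u,w)$. On a ball containing all trajectories, $f$ and $B_t$ are Lipschitz in $x$, uniformly in $t$, $\omega$ and $\theta\in Q$. As $f$ is bounded, Gronwall's inequality gives
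$$|x^w-x^u|\le Mm,\qquad|x^u-x^*|\le M\delta,\qquad|x^w-x^*|\le M\delta.$$
Here $M$ does not depend on $t,\omega,u,w,\delta$, and we take it to bound the Lipschitz constant of $B_t$ too. Let
$$\alpha_\delta=\sup_{|y|\le M\delta}|\nabla A(x^*(T)+y)|,\qquad\beta_\delta(t)=\sup_{|y|\le M\delta}|\nabla_xB_t(x^*(t)+y,\theta^*(t))|.$$
The mean value theorem gives $|A(x^w(T))-A(x^u(T))|\le Mm\,\alpha_\delta$. For $R_t$ there are three cases.

- If $u(t)\ne w(t)$, then $|R_t|\le2M^2\delta$. These times have measure $m$.
- If $u(t)=w(t)\ne\theta^*(t)$, then $|R_t|=|B_t(x^w,u)-B_t(x^u,u)|\le M^2m$. These times have measure at most $\delta$.
- If $u(t)=w(t)=\theta^*(t)$, then $|R_t|\le Mm\,\beta_\delta(t)$.

The total is at most $m\big(3M^2\delta+M\,\mathbb E[\alpha_\delta+\int_0^T\beta_\delta\,dt]\big)$. The functions $\alpha_\delta,\beta_\delta$ are uniformly bounded for $\delta\le1$, and by (7) they tend to $0$ pointwise as $\delta\to0$. Dominated convergence finishes the proof. ∎

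**Lemma A.2** *Let $C\subset\mathbb R^{1+p}$ be a closed convex cone whose polar $C^\circ=\{\lambda:\lambda\cdot q\le0\text{ for all }q\in C\}$ is not $\{0\}$. Suppose that no nonzero $\lambda\in C^\circ$ satisfies (4). Then there are $c>0$ and a bounded set $Q$ such that, for every small $\varepsilon>0$, some $Q$-valued control $u=(u_z,\theta_d^*)$ satisfies*
$$F(u)-F(\theta^*)+(\varepsilon,0)\in C,\qquad m(u,\theta^*)\le\varepsilon/c.$$

**Proof A.2 (Proof of Lemma A.2)**

*Step 1: finitely many needles.* Call $t$ *typical* if every ball centered at $(t,\theta^*(t))$ contains $(s,\theta^*(s))$ for all $s$ in some allowed set of positive measure. Almost every $t$ is typical. In the piecewise continuous class, every continuity point is typical. In the Borel class, each atypical time lies in a null set that is the preimage of a rational ball under $s\mapsto(s,\theta^*(s))$, and there are countably many such balls.

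Put $\Delta(t,v)=h(t,\theta^*(t))-h(t,v,\theta_d^*(t))$. By hypothesis, the open sets $\{\lambda:\lambda\cdot\Delta(t,v)<0\}$, with $t$ typical and $v\in\Theta_z$, cover the unit vectors of $C^\circ$. By compactness there are finitely many $\Delta_i=\Delta(t_i,v_i)$, $1\le i\le N$, and $c>0$ such that
$$\min_i\lambda\cdot\Delta_i\le-4c\qquad\text{for every unit vector }\lambda\in C^\circ.\tag{8}$$

*Step 2: the packet.* Since $h$ is continuous and $t_i$ is typical, $|\Delta(\cdot,v_i)-\Delta_i|\le c$ on an allowed set $U_i$ of measure $|U_i|>0$. Let $Q$ consist of the values of $\theta^*$ and of the controls $(v_i,\theta_d^*)$. Take $\delta$ from Lemma A.1 with $\eta=c$, and put $\rho=\min(\delta,|U_1|,\dots,|U_N|)/N$.

For an allowed set $E$ and $0\le s\le|E|$, let $E[s]=E\cap[0,\tau)$, where $\tau$ is the least time for which this set has measure $s$. Define successively $E_i=(U_i\setminus\bigcup_{j<i}E_j)[\rho]$. These are disjoint allowed sets of measure $\rho$.

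For $a\in[0,\rho]^N$, let $u_a$ equal $(v_i,\theta_d^*)$ on each $E_i[a_i]$ and $\theta^*$ elsewhere. Then $m(u_a,\theta^*)\le\sum_ia_i\le\delta$. Increasing $a_i$ by $s$ replaces $\theta^*$ by $(v_i,\theta_d^*)$ on a subset of $U_i$ of measure $s$. So Lemma A.1 gives
$$|F(u_{a+se_i})-F(u_a)-s\Delta_i|\le2cs\qquad(0\le s\le\rho-a_i).\tag{9}$$
In particular, $a\mapsto F(u_a)$ is Lipschitz.

*Step 3: the minimization.* Let $0<\varepsilon<c\rho$ and $y(a)=F(u_a)-F(\theta^*)+(\varepsilon,0)$. Choose $a$ minimizing
$$P(a)=\operatorname{dist}(y(a),C)+c\sum_ia_i$$
over $[0,\rho]^N$. From $P(a)\le P(0)\le\varepsilon$ we get $\sum_ia_i\le\varepsilon/c<\rho$, so every $a_i$ can still be increased. It remains to show that $y(a)\in C$.

Let $q$ be a point of $C$ nearest to $y(a)$, and suppose $b=y(a)-q\ne0$. For $q'\in C$ and $s>0$ we have $q+sq'\in C$, hence $|b-sq'|\ge|b|$. Letting $s\to0$ gives $b\cdot q'\le0$. Thus $\lambda=b/|b|$ lies in $C^\circ$, and (8) provides $i$ with $\lambda\cdot\Delta_i\le-4c$. By (9),
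$$P(a+se_i)-P(a)\le|b+s\Delta_i|-|b|+3cs=s(\lambda\cdot\Delta_i+3c)+o(s)<0$$
for small $s>0$. This contradicts minimality, so $u=u_a$ is the required control. ∎

**Proof A.3 (Proof of Theorem 3.1)** Take $C=\{(s,0):s\le0\}$, whose polar is $\{\lambda:\lambda_0\ge0\}$. If the theorem failed, Lemma A.2 would give $u=(u_z,\theta_d^*)$ with $G(u)=0$ and $J(u)\le J(\theta^*)-\varepsilon$. This contradicts optimality. ∎

## B APPENDIX

**Proof B.1 (Proof of Theorem 4.1)** Write $h=(h_0,h_z,h_d)$ to match $F=(J,G_z,G_d)$. By (2) and (3), with $f$ and $\theta^*$ fixed, each coordinate of $h$ depends only on the running and terminal integrands of that coordinate of $F$, and does so linearly.

*Step 1: independence.* By (1), $\theta_z^*$ is an unconstrained minimizer of each coordinate of $G_d(\cdot,\theta_d^*)$ and of its negative. Apply Theorem 3.1 with $p=0$ to these functionals, and argue symmetrically for $G_z$. For a.e. $t$ and all $v,v'$, this gives
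$$h_d(t,v,\theta_d^*(t))=h_d(t,\theta^*(t)),\qquad h_z(t,\theta_z^*(t),v')=h_z(t,\theta^*(t)).\tag{10}$$

*Step 2: one multiplier per player.* Apply Theorem 3.1 to $(J,G_z)$ and, with the players exchanged, to $(-J,-G_d)$. We obtain nonzero pairs $(\lambda_z,\xi_z)$ and $(\lambda_d,\xi_d)$ with $\lambda_z,\lambda_d\ge0$ such that, for a.e. $t$,

- $\theta_z^*(t)$ maximizes $(\lambda_zh_0+\xi_z\cdot h_z)(t,\cdot,\theta_d^*(t))$;
- $\theta_d^*(t)$ minimizes $(\lambda_dh_0+\xi_d\cdot h_d)(t,\theta_z^*(t),\cdot)$.

*Step 3: a common multiplier.* If $\lambda_z,\lambda_d>0$, take $\lambda=(1,\xi_z/\lambda_z,\xi_d/\lambda_d)$. Otherwise a player is abnormal. Then take $\lambda=(0,\xi_z,0)$ if $\lambda_z=0$, and $\lambda=(0,0,\xi_d)$ in the remaining case. In each case (10) and Step 2 give (5).

Finally, fix a time $t$ at which (5) holds and put $k=\lambda\cdot h(t,\cdot,\cdot)$. Then
$$\inf_{v'}\sup_vk\le\sup_vk(v,\theta_d^*(t))=k(\theta^*(t))=\inf_{v'}k(\theta_z^*(t),v')\le\sup_v\inf_{v'}k\le\inf_{v'}\sup_vk,$$
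which is (6). ∎

## C APPENDIX

**Proof C.1 (Proof of Theorem 4.2)** Suppose (5) holds with $\lambda=(1,\xi)$. Since $G(\theta^*)=0$, Lemma A.1 gives
$$J(u)-J(\theta^*)+\xi\cdot G(u)=\int_0^T\lambda\cdot\big[h(t,\theta^*(t))-h(t,u(t))\big]dt+o(m).$$
The integral is nonnegative when only the learner deviates, and nonpositive when only the adversary does. Both inequalities follow with $K=|\xi|+1$.

Conversely, assume the two inequalities. Consider $(J,G_z)$ and the cone $C=\{(s,y):s+K|y|\le0\}$. Its polar is $\{(\lambda_z,\xi_z):|\xi_z|\le K\lambda_z\}$, and every nonzero element of the polar has $\lambda_z>0$.

Suppose no such element satisfies (4). Then Lemma A.2 and (1) give, for all small $\varepsilon$, uniformly bounded controls $u=(u_z,\theta_d^*)$ with
$$J(u)-J(\theta^*)+K|G(u)|\le-\varepsilon,\qquad m(u,\theta^*)\le\varepsilon/c.$$
This contradicts the first inequality as $\varepsilon\to0$. So the learner has a multiplier with $\lambda_z>0$. The same argument for $(-J,-G_d)$ gives the adversary one with $\lambda_d>0$. Steps 1 and 3 of Proof B.1 now yield (5) with $\lambda_0=1$. ∎

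## D APPENDIX

**Proof D.1 (Proof of Proposition 5.1)** In both examples $T=1$, $\Theta_z=[-1,1]$, $\Phi=0$ and $\theta^*\equiv0$.

*First example.* Take $\dot x=\sin^2\theta$, $x(0)=0$, $L=\theta$ and $g(x)=x$. Every feasible control vanishes almost everywhere, so $\theta^*$ is optimal. For $\lambda=(1,\xi)$, equation (2) gives $\psi\equiv-\xi$, hence $H=-\theta-\xi\sin^2\theta$. This has derivative $-1$ at the interior point $\theta=0$, so (4) fails at every time.

*Second example.* We use the following fact twice: if $k\in L^1[0,1]$ and $\int_0^1k(t)\cos(st)\,dt=0$ for a.e. $s\in[0,1]$, then $k=0$ a.e. Indeed, the integral is an entire function of $s$, so all moments $\int_0^1k(t)t^{2j}dt$ vanish, and polynomials in $t^2$ are dense in $C[0,1]$.

Take the state $(\tau,s,q)\in\mathbb R^3$ with
$$\dot\tau=1,\qquad\dot s=0,\qquad\dot q=\sin\theta\,\cos(s\tau),\qquad L=\tau\sin\theta,\qquad g=q.$$
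Let $\tau(0)=q(0)=0$, and let $s(0)$ be uniform on $[0,1]$. The samplewise constraint reads $\int_0^1\sin\theta(t)\cos(st)\,dt=0$ for a.e. $s$. By the fact above it forces $\theta=0$ a.e., so $\theta^*$ is optimal.

Let $\lambda_0\in\mathbb R$ and $\xi\in L^1[0,1]$. Along $\theta^*$ the state gradient of $H$ vanishes, so $\psi\equiv(0,0,-\xi(s))$. Hence
$$\mathbb EH=-\kappa(t)\sin\theta,\qquad\kappa(t)=\lambda_0t+\int_0^1\xi(s)\cos(st)\,ds.$$
If $\theta=0$ is a maximizer for a.e. $t$, then the smooth function $\kappa$ vanishes on $[0,1]$. This gives $\lambda_0=\kappa'(0)=0$, and the fact above then gives $\xi=0$. ∎
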